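# Budgeted Causal Bandits with Adversarially Drifting Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted causal bandits in which an adversary chooses the values of some hidden confounders, and the reward mechanism, anew in every round. The causal graph is known and all mechanisms are unknown. We ask when observations can still replace costly interventions, and find that identifiability is neither necessary nor sufficient. For graphs assembled from small modules, a graphical test sorts the arms into three classes. *Free* arms need no interventions. *Calibrable* arms, however many, together cost as much as the most expensive one. *Exposed* arms must be paid for one by one. With budget $B$ and costs $c_a$, we obtain simple regret $\tilde O(\sqrt{n_s/B})$ and cumulative regret $\tilde O(\sqrt{n_cB})$, where

$$n_s=1+\max_{a\text{ calibrable}}c_a+\sum_{a\text{ exposed}}c_a,\qquad n_c=1+\sum_{a\text{ exposed}}\frac1{c_a}.$$

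The number of arms that are not exposed enters only through logarithms. For modules placed in parallel, whatever their internal structure, we prove matching lower bounds (for cumulative regret, with unit costs).

## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner who knows nothing about how the arms are related has to try every one of them. In a causal MAB problem, the arms are interventions on a system with a known causal graph, and a single observation can be informative about all of them (Lattimore et al., 2016).

This matters most when interventions are expensive. Jamshidi et al. (2024) study that situation with non-uniform costs and hidden confounders. Their algorithms turn cheap observations into estimates of every arm, under two assumptions: the effects are identifiable, and the environment is the same in every round.

The second assumption is hard to defend for variables that nobody measures. Consider a clinic that compares treatments over a year. A drug may act on a biomarker in the same way throughout, while the unrecorded severity of cases changes with the seasons and with referrals. Two confounders that are independent on any given day can then move together over the year. The pooled data need not satisfy the causal graph, and its identification formulas can fail. One can ignore the graph and run an adversarial MAB algorithm, but its regret grows as $\sqrt N$ for $N$ intervenable variables.

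We determine which savings survive arbitrary drift. We put no limit on how often or how far the confounders move, and we do not assume identifiability.

**Contribution.**

- We give a graphical classification of the arms into free, calibrable and exposed (Section 2). An identifiable arm can be exposed, and a non-identifiable arm can be calibrable.
- We give an algorithm with cumulative regret $\tilde O(\sqrt{n_cB})$ (Theorem 1). The environment can have order $N$ unknown parameters that observation does not reveal, and the algorithm does not pay for learning them all. We know of no earlier bound that is logarithmic in the number of arms when rewards are adversarial and interventional distributions are unknown.
- We give an algorithm with simple regret $\tilde O(\sqrt{n_s/B})$ (Theorem 2).
- We prove lower bounds for every parallel arrangement of modules (Theorems 3 and 4). They show that the classification is exact there: no exposed arm can be treated as calibrable, and no calibrable arm as free.

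### 1.1 Related Work

Lattimore et al. (2016), Nair et al. (2021), Maiti et al. (2022), Xiong and Chen (2023) and Jamshidi et al. (2024) save interventions by estimating arms from observations. Their environments are stationary, and the arms so estimated are identifiable. The cumulative regret bound of Jamshidi et al. has one term for each suboptimal arm. Yan et al. (2024) allow a linear model to fluctuate, with regret that grows with the total deviation.

The closest adversarial result is that of Eldowa et al. (2024). Their regret is logarithmic in the number of arms, but the distribution of the outcome under each arm must be known. Unknown stationary dynamics with adversarial rewards are treated by Jin et al. (2020) and, in general form, by Liu et al. (2025). Those bounds pay for the size of the unknown model, which here is at least of order $N$. Recent work on mediators (Abouei et al., 2026; arXiv:2612.48989) concerns a single mediating variable.

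We borrow several ideas. Treating time as a common cause appears in Huang et al. (2020). Our test is built on hedges (Shpitser and Pearl, 2006), in the set form of Akbari et al. (2022). Separating changing from invariant c-factors is the principle of transportability (Bareinboim and Pearl, 2012). Algorithm 1 uses exponential weights (Auer et al., 2002), optimism about unknown dynamics (Jin et al., 2020), and a negative regret term that cancels an error, in the spirit of Agarwal et al. (2017). The lower bounds perturb a model by products of hidden signs, as in Evans (2018).

## 2 Preliminaries

**Causal structure.** Let $\mathcal G$ be an acyclic directed mixed graph on binary variables $\mathbf V$. The reward $Y\in\mathbf V$ has no children. Fix a topological order that ends with $Y$. A *c-component* is a connected component of the bidirected edges.

Each hidden confounder is either *stationary* or *drifting*. The bidirected edges of $\mathcal G$ represent the stationary ones. The set $\mathbf D$ of *drifting nodes* consists of $Y$ and the children of the drifting confounders. A drifting confounder can carry the round number, so it can change the mechanisms of its children at will. We model this directly.

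**Definition 1 (Environment).** An environment is a sequence of $B$ structural causal models on $\mathcal G$, one per round, fixed in advance. They share the laws of the stationary confounders and the mechanisms of the nodes outside $\mathbf D$. They are otherwise arbitrary. Stationary confounders and private noise are drawn afresh in each round.

**Causal multi-armed bandits.** There are $N$ intervenable variables. The arms are the interventions $do(X=x)$ on them, and the observation $a_0$. Arm $a$ costs $c_a\ge1$, and $c_{a_0}=1$. In each of $B$ rounds the learner pulls at most one arm and then sees all of $\mathbf V$. The total cost may not exceed $B$. A round without a pull gives no reward.

We write $P_a^t$ and $\mathbb E_a^t$ for the law and the expectation under arm $a$ in round $t$, with index $0$ for $a_0$. Let $\mu_a^t=\mathbb E_a^tY$ and $\bar\mu_a=\frac1B\sum_t\mu_a^t$.

**Simple regret.** The learner outputs an arm $\hat a$ at the end, and

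$$R_s(B)=\max_a\bar\mu_a-\mathbb E\,\bar\mu_{\hat a}.$$

**Cumulative regret.** The benchmark is the best fixed arm, pulled at the even pace $1/c_a$:

$$R_c(B)=\max_a\frac{B\bar\mu_a}{c_a}-\mathbb E\sum_tY^t.$$

In a stationary environment, this benchmark is at least the expected reward of any learner with budget $B$.

**Definition 2 (Module).** A *module* is a union $\mathbf M$ of c-components with $Y\notin\mathbf M$. Its *inputs* $\mathbf I$ are its parents outside $\mathbf M$. Its *outputs* $\mathbf O$ are its nodes with a child outside $\mathbf M$. Let $\mathbf M^+=\mathbf M\cup\mathbf I$.

The learner is given $\mathcal G$, $\mathbf D$ and a family of disjoint modules, each containing an intervenable node. Directed edges between modules are unrestricted, and drifting confounders may act on many modules at once. Nothing is assumed about the rest of the graph. In particular, $Y$ may have any number of parents.

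**Assumption 1 (Overlap).** For a known $q>0$, every value of every $\mathbf M^+$ has probability at least $q$ under every $P_0^t$.

Hence $k:=\max|\mathbf M^+|\le\log_2(1/q)$. Throughout, $C,C_1,C_2,\dots$ are positive constants that depend only on $q$, and $L=\log(3NB)$.

**Definition 3 (Local graph).** The *local graph* $\mathcal H$ of a module has nodes $\mathbf M^+\cup\{Y\}$ and the following edges.

- It has all edges of $\mathcal G$ that enter $\mathbf M$, directed or bidirected.
- Each input, and $Y$, has a directed edge from every output and input that precedes it.
- Any two nodes of $(\mathbf D\cap\mathbf M)\cup\mathbf I\cup\{Y\}$ are joined by a bidirected edge.

The last group of edges represents time.

**Definition 4 (Classes of arms).** Let $X\in\mathbf M$ be intervenable. Let $\mathbf A$ be the set of ancestors of $Y$ in $\mathcal H\setminus X$, including $Y$. Let $\mathbf S_0\ni Y,\mathbf S_1,\dots$ be the c-components of $\mathcal H[\mathbf A]$.

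A *hedge* for $\mathbf S_l$ is a set $\mathbf F\supsetneq\mathbf S_l$ such that $\mathcal H[\mathbf F]$ is a single c-component and each of its nodes has a directed path to $\mathbf S_l$ within $\mathbf F$. The node $X$ and its two arms are

- *exposed* if $\mathbf S_0$ has a hedge;
- *calibrable* if $\mathbf S_0$ has none but some other $\mathbf S_l$ has one;
- *free* if no $\mathbf S_l$ has one.

Interventions outside the modules count as exposed. Free and calibrable arms are called *shielded*.

The quantities $n_s$ and $n_c$ are defined as in the abstract, with $\max\emptyset=0$. Recursion (4) in Appendix B computes the classes in polynomial time. Section 6 gives examples.

**Remark 1.** To cover a stationary problem, take $\mathbf D=\{Y\}$ and use as modules the c-components that contain an intervenable node but not $Y$. Then no arm in a module is exposed. If no intervenable node has a child in its own c-component, the condition used by Jamshidi et al. (2024), all these arms are free.

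## 3 Cumulative Regret in General Graphs

A shielded arm acts on the reward like a reweighting of observations, with a weight that does not drift. The weight has two factors. One can be learned while other arms are pulled. The other, $\sigma_a$, may require pulls of $a$ itself.

**Lemma 1.** Let $W=q^{-k}$, and let $a$ be a shielded arm in module $\mathbf M$. There are functions $\omega_a$ and $\sigma_a$ of $\mathbf M^+$, independent of $t$, with values in $[0,W]$ and $[0,1]$. There is also a compact convex set $\Sigma_a\ni\sigma_a$ of $[0,1]$-valued functions, determined by $\mathcal G$, $\mathbf D$ and $\mathbf M$. They satisfy the following.

**(a)** If $f$ depends on $\mathbf M$ only through $\mathbf O$, then $\mathbb E_a^tf=\mathbb E_0^t[\omega_a\sigma_af]$.

**(b)** If $a_1,\dots,a_r$ are shielded arms in distinct modules and $\sigma_i\in\Sigma_{a_i}$, then $\mathbb E_0^t\prod_i\omega_{a_i}\sigma_i=1$.

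**(c)** An *outside mixture* is a convex combination of the laws of $\mathbf M^+$ under various $P_b^t$, where no $b$ intervenes in $\mathbf M$ and all entries of the combination are at least $q/2$. There are known $C$-Lipschitz maps that return

- $\omega_a$ from any outside mixture;
- $\sigma_a$ from any convex combination over $t$ of the laws of $\mathbf M^+$ under $P_a^t$;
- $\sigma_a$ from any outside mixture, if $a$ is free.

Norms and Lipschitz constants refer to the supremum norm.

Algorithm 1 runs exponential weights over guesses of $\sigma_a$. Its *experts* are $a_0$, the exposed arms, and the pairs $(a,\sigma)$ with $a$ shielded and $\sigma$ in a $1/B$-net of $\Sigma_a$. The logarithm of their number is at most $CL$.

Let $N_t(a)$ be the number of pulls of $a$ before round $t$, and let $\varepsilon_t(a)=(1+N_t(a))^{-1/2}$. The other quantities in the algorithm are defined in Section 3.1.

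> **Algorithm 1: Cumulative regret under drift**
>
> Discard the arms with $c_a>\sqrt B$. Set
> $$\theta=B^{-1/2},\quad \kappa_a=\frac{\theta}{e^{\theta c_a}-1},\quad \eta=\big(B(n_c+L^6)\big)^{-1/2},\quad\lambda=\frac1{8\eta}.$$
> For $t=1,\dots,B$:
>
> 1. Permanently remove each expert $(a,\sigma)$ with $\|\sigma-\hat\sigma_a\|>C_2\sqrt L\,\varepsilon_t(a)$.
> 2. On the remaining experts set $p_t(e)\propto\exp(-\eta\sum_{s<t}z_s(e))$. Let $p_t(a)$ be the total weight of the experts of arm $a$.
> 3. Draw an arm $a$ from $p_t$ and pull it with probability $\kappa_a$. If that pull is unaffordable, stop.
> 4. For each remaining expert $e$, with arm $a$, set
> $$z_t(e)=\kappa_a\big(\hat\ell_t(e)-\beta_t(e)-1\big)+\lambda\,p_t(a)\,\kappa_a\,\varepsilon_t(a)^2\,\mathbf 1\{a\text{ is shielded}\}.$$

The last term of $z_t$ removes the dependence on $N$. By Lemma 1(b), errors in different modules are orthogonal. With unit costs, the error of the played mixture is therefore about $(\sum_ap_t(a)^2\varepsilon_t(a)^2)^{1/2}$. An adversary can keep this large by promoting one new arm after another.

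The last term charges arms that are popular and poorly known. A fixed arm pays only $O(\lambda\log B)$ in total. The learner's own charge enters the regret with a negative sign and cancels the error.

### 3.1 Estimation and update steps

**Groups.** A shielded arm is *negligible* in round $t$ if $p_t(a)<1/(NB)$. Split the other shielded arms into at most $CL^2$ groups. Within a group, the arms lie in distinct modules, and $p_t(a)$ and $\kappa_a$ each vary by a factor of at most two.

A group is *large* if it has at least $C_1L$ arms. A round is *shared* if an arm of a large group is pulled. Let $m_t$ be the number of shared rounds before $t$, and let $\delta_t=(1+m_t)^{-1/2}$.

**Weights.** Apply the maps of Lemma 1(c) to empirical frequencies. The estimate $\hat\sigma_a$ uses the earlier pulls of $a$. The estimate $\hat\omega_a$ uses the earlier shared rounds whose arm lay outside the module of $a$. An estimate without data is zero. Let $\bar\sigma_a$ be the $p_t$-average of the remaining guesses for $a$.

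**Losses.** For a negligible arm, set $\hat\ell_t=\beta_t=0$. For any other arm $a$ outside the large groups, including $a_0$ and the exposed arms, set $\beta_t=0$ and

$$\hat\ell_t(e)=\frac{\mathbf 1\{a\text{ pulled}\}}{p_t(a)\kappa_a}(1-Y^t).$$

Now let $e=(a,\sigma)$, where $a$ lies in a large group $\Gamma$. Put $\alpha=L/|\Gamma|$ and

$$\hat\phi_{a,b}=\int_0^1\prod_{b'\in\Gamma\setminus\{a,b\}}\big(1-u\alpha\,\hat\omega_{b'}\bar\sigma_{b'}\big)\,du .$$

With all functions evaluated on the sample of round $t$, set

$$\hat\ell_t(e)=\sum_{b\in\Gamma\setminus\{a\}}\frac{\mathbf 1\{b\text{ pulled}\}}{p_t(b)\kappa_b}\;\alpha\,\hat\phi_{a,b}\;\hat\omega_a\sigma\,(1-Y^t),\tag{1}$$

$$\beta_t(e)=C_3\Big(\frac{L^2}{|\Gamma|}\Big(\sum_{b\in\Gamma}\varepsilon_t(b)^2\Big)^{1/2}+L^3\delta_t\Big).\tag{2}$$

The factors $\hat\phi_{a,b}$ make the pulls of the other arms in $\Gamma$ act together as an observation. The factor $\hat\phi_{a,b}$ does not use the weight of $b$. This matters because an intervention hides the natural value of its variable, on which that weight may depend.

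**Theorem 1.** Under Assumption 1, for all costs and every environment, Algorithm 1 satisfies

$$R_c(B)\le C\,L\sqrt{B\,(n_c+L^6)}.$$

The proof is in Appendix B.

**Remark 2.** If no arm is exposed, the regret is $O(\sqrt B\log^4(3NB))$. This holds even if no arm is identifiable and the reward is a new arbitrary function of its parents in every round.

## 4 Simple Regret in General Graphs

For simple regret, observations show how much each module matters. The squares of these influences have a bounded sum, by Bessel's inequality. Algorithm 2 therefore pulls each calibrable arm in proportion to its squared influence. Since $\sigma_a$ does not drift, it can be measured after the period in which it mattered.

Let $B_i=2^{-i}B$, and let $I_i$ be the set of rounds in $(B-2B_i,\,B-B_i]$. For a shielded arm $a$, define

$$g_{i,a}(\sigma)=\frac1{|I_i|}\sum_{t\in I_i}\mathbb E_0^t[\omega_a\sigma Y],\qquad h_{i,a}=\max_{d\in\mathcal V_a,\ \|d\|\le1}g_{i,a}(d),\tag{3}$$

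where $\mathcal V_a$ is the linear span of $\Sigma_a-\Sigma_a$. Let $\hat g_{i,a}$ and $\hat h_{i,a}$ be the plug-in estimates from the observations in $I_i$, each counted with weight $8/|I_i|$.

> **Algorithm 2: Simple regret under drift**
>
> 1. In each round, independently, pull $a_0$ with probability $1/8$ and each exposed arm with probability $1/(8n_s)$. Otherwise the round is *spare*. Estimate $\bar\mu_a$ for these arms by importance weighting.
> 2. At the end of each $I_i$ with $B_i\ge C_4n_sL$, set $\epsilon_i=C_5\sqrt{n_sL/B_i}$ and choose $\hat\sigma_{i,a}$ for each shielded arm:
>    - If $a$ is free, estimate $\sigma_a$ from the observations in $I_i$.
>    - If $a$ is calibrable and $\hat h_{i,a}\le2\epsilon_i$, take any point of $\Sigma_a$.
>    - Otherwise pull $a$ in $\lceil L\hat h_{i,a}^2/\epsilon_i^2\rceil$ spare rounds of $I_{i+1}$. Estimate $\sigma_a$ from them and take a nearest point of $\Sigma_a$.
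> 3. For shielded arms set $\hat\mu_a=\sum_i\frac{|I_i|}B\hat g_{i,a}(\hat\sigma_{i,a})$. Output an arm with the largest estimate.
>
> If the budget or the spare rounds run out, output $a_0$.

**Theorem 2.** Under Assumption 1, for all costs and every environment, Algorithm 2 satisfies

$$R_s(B)\le C\sqrt{\frac{n_s\log(3NB)}B}.$$

The proof is in Appendix C.

**Remark 3.** The threshold $n(\mathbf q)$ of Jamshidi et al. (2024) adds up the costs of the arms that are rarely observed. Theorem 2 concerns a different obstacle, which is present even when every value is observed often. We take $q$ as known and do not optimize the dependence on it. A module without overlap can be left out, and its arms then count as exposed.

## 5 Lower Bounds

In this section we assume the following:

- $q\le8^{-k}$;
- every intervenable node lies in a module, and at least one is an ancestor of $Y$;
- every output is a parent of $Y$.

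The internal structure of the modules is arbitrary.

**Cumulative regret.**

**Theorem 3.** With unit costs, for every learner there is an environment satisfying Assumption 1 in which

$$R_c(B)\ge\min\{B,\sqrt{n_cB}\}/C.$$

**Simple regret.**

**Theorem 4.** Suppose also that the modules have no inputs, that each has one intervenable node, and that the two arms of a node have the same cost. For all such costs and every learner, there is an environment satisfying Assumption 1 in which

$$R_s(B)\ge\min\{1,\sqrt{n_s/B}\}/C.$$

The proofs are in Appendix D. Together with Theorems 1 and 2, these results determine the minimax regret of each such graph, up to logarithms and constants that depend on $q$.

## 6 Examples

Place $N$ copies of one module in parallel, with only $X$ intervenable, at cost $c\ge1$. Bidirected edges are stationary, and $Y$ always drifts. The last column omits logarithms and is capped at one.

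| Module | Drifting nodes | Class | Minimax simple regret |
|---|---|---|---|
| $X\to Y$ | none | free | $\sqrt{1/B}$ |
| $X\to Y$ | $X$ | exposed | $\sqrt{Nc/B}$ |
| $X\to Z\to Y$ | $X$ | free | $\sqrt{1/B}$ |
| $X\to Z\to Y$, $X\leftrightarrow Z$ | none | calibrable | $\sqrt{c/B}$ |
| $X\to Z\to Y$, $X\leftrightarrow Z$ | $X$ or $Z$ | exposed | $\sqrt{Nc/B}$ |
| $Z\to Z'\to X\to Y$, $Z\leftrightarrow X$ | $Z$ | free | $\sqrt{1/B}$ |
| $Z\to Z'\to X\to Y$, $Z\leftrightarrow X$ | $Z,Z'$ | exposed | $\sqrt{Nc/B}$ |

The second row covers a parallel graph whose causes are confounded in pairs, with no confounder between a cause and $Y$. All its effects are identifiable, yet under drift observations save nothing. In the fourth row no effect is identifiable, yet all $N$ modules together cost as much as one.

## 7 Conclusion

Under arbitrary drift, the relevant test is whether the c-component that contains the reward has a hedge once time is added to the graph. If it has none, the arm shares its exploration with the others, whether or not it is identifiable.

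Our upper bounds hold for any wiring of the modules, while our lower bounds need outputs that feed the reward. The exact regret for other wirings remains open. So do the optimal dependence on $q$ and the optimal dependence of cumulative regret on non-uniform costs.

## Appendix A. Technical preliminaries

For a set $\mathbf T$ of nodes, let $Q[\mathbf T](\mathbf v)$ be the probability that every node of $\mathbf T$ takes its value in $\mathbf v$ when its parents are fed their values in $\mathbf v$. It depends only on $\mathbf T$ and its parents, and $Q[\emptyset]=1$. We write $Q^t$ for round $t$, and drop $t$ when $\mathbf T\cap\mathbf D=\emptyset$.

**Lemma 2 (Tian and Pearl, 2003).** In a structural causal model on a graph $\mathcal G$, the following hold.

(a) If $\mathbf T'\subseteq\mathbf T$ contains all its parents that lie in $\mathbf T$, then $Q[\mathbf T']=\sum_{\mathbf T\setminus\mathbf T'}Q[\mathbf T]$.

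(b) $Q[\mathbf T]$ is the product of $Q[\mathbf K]$ over the c-components $\mathbf K$ of $\mathcal G[\mathbf T]$. If $Q[\mathbf T]>0$, then
$$Q[\mathbf K]=\prod_{i:V_i\in\mathbf K}\frac{Q[\mathbf T^{(i)}]}{Q[\mathbf T^{(i-1)}]}.$$
Here $V_1,V_2,\dots$ lists $\mathbf T$ in topological order and $\mathbf T^{(i)}=\{V_1,\dots,V_i\}$.

**Lemma 3 (Exponential weights).** Suppose there are $n$ experts and $\eta z_t\ge-1$. Any expert $e^*$ not removed by round $T$ satisfies

$$\sum_{t\le T}\big(\langle p_t,z_t\rangle-z_t(e^*)\big)\le\frac{\log n}\eta+\eta\sum_{t\le T}\langle p_t,z_t^2\rangle.$$

*Proof.* We have $e^{-x}\le1-x+x^2$ for $x\ge-1$. So each update multiplies the total weight by at most $\exp(-\eta\langle p_t,z_t\rangle+\eta^2\langle p_t,z_t^2\rangle)$. Removals only decrease the total weight, and it is at least the weight of $e^*$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Lemma 1

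Let $a=do(X=x)$. Put $\mathbf S=\mathbf S_0\cap\mathbf M$ and $\mathbf R=(\mathbf S\cup\mathbf{Pa}(\mathbf S)\cup\mathbf O)\cap\mathbf M$. The set $\mathbf S_0$ contains $\mathbf I$, $Y$ and every drifting node of $\mathbf A$. Also $\mathbf R\subseteq\mathbf A\cup\{X\}$.

**The factor $\omega_a$.** Start from $\mathbf T_0=\mathbf M^+\cup\{Y\}$, and set

$$\mathbf A_i=\text{the ancestors of }\mathbf S_0\text{ in }\mathcal H[\mathbf T_i],\qquad\mathbf T_{i+1}=\text{the c-component of }\mathcal H[\mathbf A_i]\text{ containing }\mathbf S_0.\tag{4}$$

These sets decrease and contain every hedge for $\mathbf S_0$. Their limit is either $\mathbf S_0$ or a hedge. The same holds with any $\mathbf S_l$ in place of $\mathbf S_0$. Since $a$ is shielded, the limit here is $\mathbf S_0$.

The set $\mathbf K_i=\mathbf A_i\setminus\mathbf T_{i+1}$ lies in $\mathbf M\setminus\mathbf D$, because all other nodes are joined to $Y$ by a bidirected edge. By Lemma 2,

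$$Q^t[\mathbf T_{i+1}\cap\mathbf M]=\frac1{Q[\mathbf K_i]}\sum_{\mathbf T_i\setminus\mathbf A_i}Q^t[\mathbf T_i\cap\mathbf M].$$

The event $\mathbf M^+=\mathbf v$ implies the event that defines $Q[\mathbf K_i](\mathbf v)$, so $Q[\mathbf K_i]\ge q$.

Let $\mathbf Z=\bigcup_i(\mathbf T_i\setminus\mathbf A_i)$. It is disjoint from $\mathbf R$, since each node of $\mathbf R$ is in $\mathbf S_0$ or is a parent of $\mathbf S_0$ in $\mathcal H$. A node summed out at step $i$ is not a parent of $\mathbf K_j$ for any $j\ge i$. We can therefore unroll the recursion:

$$Q^t[\mathbf S]=\sum_{\mathbf Z}\frac{Q^t[\mathbf M]}{\prod_iQ[\mathbf K_i]}.$$

The left side depends only on $\mathbf R\cup\mathbf I$, so we may average over the remaining variables of $\mathbf M\setminus\mathbf R$. With $\omega_a=2^{-|\mathbf M\setminus(\mathbf R\cup\mathbf Z)|}/\prod_iQ[\mathbf K_i]\le W$, this gives

$$\sum_{\mathbf M\setminus\mathbf R}\omega_a\,Q^t[\mathbf M]=Q^t[\mathbf S].\tag{5}$$

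**The factor $\sigma_a$.** Define

$$\sigma_a=\sum_{((\mathbf A\cap\mathbf M)\cup\{X\})\setminus\mathbf R}\mathbf 1\{X=x\}\,Q[\mathbf A\setminus\mathbf S_0].$$

This is a $[0,1]$-valued function of $\mathbf R\cup\mathbf I$. It does not depend on $t$, because $\mathbf A\setminus\mathbf S_0$ has no drifting node. By Lemma 2, summing $Q^t[\mathbf M\setminus X]$ over the nodes outside $\mathbf A$ gives $Q^t[\mathbf S]\,Q[\mathbf A\setminus\mathbf S_0]$. Hence

$$\sum_{\mathbf M\setminus\mathbf R}\mathbf 1\{X=x\}\,Q^t[\mathbf M\setminus X]=Q^t[\mathbf S]\,\sigma_a.\tag{6}$$

Let $\Sigma_a$ be the closed convex hull of the functions $\sigma_a$ that arise from all structural causal models on $\mathcal G$.

**Part (a).** We have $P_0^t=Q^t[\mathbf M]\,Q^t[\mathbf V\setminus\mathbf M]$. Arm $a$ replaces the first factor by $\mathbf 1\{X=x\}Q^t[\mathbf M\setminus X]$. The nodes of $\mathbf M\setminus\mathbf R$ are not outputs, so they occur neither in the second factor nor in $f$. Sum them out and compare (5) with (6).

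**Part (b).** By multilinearity and continuity, we may assume that each $\sigma_i$ arises from a model. The nodes of $\mathbf M\setminus\mathbf R$ occur in no other module's factor or weight. Summing them out in each of the $r$ modules replaces the weighted factor by $Q^t[\mathbf S]\sigma_i$.

By (6), this is the corresponding marginal for a modified module. In it, $X$ is set to $x$, and $\mathbf S$ keeps its mechanisms. The nodes of $\mathbf A\setminus\mathbf S_0$ use the mechanisms, and independent copies of the confounders, of the model that gives $\sigma_i$. The modified system is still acyclic, so its total probability is one.

**Part (c).** Draw the round and the arm according to the mixture weights. Let $H$ consist of this draw and of all exogenous variables outside $\mathbf M$. Each input is a function of $H$ and of the outputs that precede it. Each drifting node of $\mathbf M$ reads the round from $H$.

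The mixture is therefore the law of a model on $\mathcal H\setminus Y$, with $H$ as one more hidden confounder. In this model $Q[\mathbf K]$ is unchanged for every $\mathbf K\subseteq\mathbf M\setminus\mathbf D$.

Apply Lemma 2 along (4), omitting $Y$. This computes each $Q[\mathbf K_i]$, and so $\omega_a$. If $a$ is free, the same recursion computes $Q[\mathbf S_l]$ for every $l\ge1$, and so $\sigma_a$.

A mixture of laws under $a$ equals $Q[\mathbf M^+\setminus X]$ at $X=x$ in such a model. Lemma 2 computes $Q[\mathbf A\setminus\mathbf S_0]$ at $X=x$ from it, and so $\sigma_a$. Its entries with $X=x$ are at least $q$, since setting $X=x$ changes nothing when $X$ would equal $x$ anyway.

Each map uses at most $C$ sums, products and quotients. Clip its arguments to $[q/2,1]$ and its values to $[0,W]$ or $[0,1]$. It is then $C$-Lipschitz. ∎

We record one consequence. By part (b) and linearity, functions $\omega_ad_a$ with $d_a\in\mathcal V_a$, taken from distinct modules, are orthogonal under each $P_0^t$. So are the functions $\omega_a\sigma_a-1$. We call this *orthogonality*.

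### B.2 Accuracy of the estimates

Until the last step of B.3, we analyze Algorithm 1 without its budget limit. Choose $C_1$ large enough that a large group has $\alpha W\le1$, $|\Gamma|\ge16$ and $2W/\sqrt{|\Gamma|-1}\le q/2$.

**Lemma 4.** With probability at least $1-1/B$, for all $t$ and all shielded $a$,

$$\|\hat\sigma_a-\sigma_a\|\le C\sqrt L\,\varepsilon_t(a),\qquad\|\hat\omega_a-\omega_a\|\le C\sqrt L\,\delta_t.\tag{7}$$

*Proof.* By the Azuma–Hoeffding inequality, the frequencies from the first $n$ rounds used by an estimate are within $C\sqrt{L/n}$ of the average of their conditional laws. A union bound makes this hold for all $n$, all arms and all values of $\mathbf M^+$. Lemma 1(c) then gives the first bound.

For the second, condition on the past and on the event that the pulled arm is in the large group $\Gamma$ and outside the module $\mathbf M$ of $a$. The arm then has a law $\pi$ with $\pi_b\le4/(|\Gamma|-1)$. By Lemma 1(a) and orthogonality, each value $\mathbf v$ of $\mathbf M^+$ has probability

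$$\mathbb E_0^t\Big[\mathbf 1\{\mathbf M^+=\mathbf v\}\sum_b\pi_b\omega_b\sigma_b\Big]\ge q-W\Big(\sum_b\pi_b^2\Big)^{1/2}\ge\frac q2.$$

So the average conditional law is an outside mixture.

A shared round intervenes in $\mathbf M$ with conditional probability at most $4/16$. By Azuma–Hoeffding again, at least $m_t/2-CL$ rounds are usable. Lemma 1(c) gives the second bound when $m_t\ge4CL$. For smaller $m_t$, it follows from boundedness after enlarging $C$. ∎

Call round $t$ *good* if (7) holds in all rounds up to $t$. This is determined before the round starts. Choose $C_2$ to exceed the constant in (7) by one. In a good round, the net point nearest to $\sigma_a$ has not been removed, and

$$\Delta_a:=\omega_a(\sigma_a-\bar\sigma_a)\quad\text{satisfies}\quad\|\Delta_a\|\le C\sqrt L\,\varepsilon_t(a).\tag{8}$$

Let $\mathbb E_t$ denote expectation given the past. For $e=(a,\sigma)$, put $\ell_t(e)=\mathbb E_0^t[\omega_a\sigma(1-Y)]$.

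**Lemma 5.** If $C_3$ is large enough, then in a good round every expert $e$ of a large group satisfies $|\mathbb E_t\hat\ell_t(e)-\ell_t(e)|\le\beta_t(e)$.

*Proof.* Let $\phi_{a,b}$ be $\hat\phi_{a,b}$ with the true $\omega$'s. Both lie in $[0,1]$, and by (7) they differ by at most $CL^{3/2}\delta_t$. Since $\alpha|\Gamma|=L$, replacing every $\hat\omega$ by $\omega$ in (1) changes its expectation by at most $CL^{5/2}\delta_t$.

After this replacement, the function $\phi_{a,b}\,\omega_a\sigma(1-Y)$ depends on the module of $b$ only through its outputs. By Lemma 1(a), the expectation of (1) becomes

$$\mathbb E_0^t[\Psi\,\omega_a\sigma(1-Y)],\qquad\Psi=\sum_{b\ne a}\alpha\,\omega_b\sigma_b\,\phi_{a,b}.$$

Here and below, $b$ ranges over $\Gamma\setminus\{a\}$. Write $\bar w_b=\omega_b\bar\sigma_b$ and $\Pi(u)=\prod_b(1-u\alpha\bar w_b)$. Then $\sum_b\alpha\bar w_b\phi_{a,b}=-\int_0^1\Pi'(u)\,du$, so

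$$\Psi=1-\Pi(1)+\alpha\sum_b\Delta_b\,\phi_{a,b}.$$

The first term contributes $\ell_t(e)$.

For the second term, $\Pi(1)\ge0$, and Lemma 1(b) gives

$$\mathbb E_0^t[\Pi(1)\,\omega_a\sigma]=(1-\alpha)^{|\Gamma|-1}\le e^{-L/2}\le\delta_t.$$

For the third term, each $\phi_{a,b}$ is within $\alpha W$ of $\int_0^1\Pi(u)\,du$, which lies in $[0,1]$ and does not depend on $b$. So the term is at most $\alpha|\sum_b\Delta_b|+\alpha^2W\sum_b|\Delta_b|$ in absolute value. By orthogonality and Cauchy–Schwarz, its mean absolute value is at most

$$\alpha\big(1+\alpha W\sqrt{|\Gamma|}\big)\Big(\sum_b\|\Delta_b\|^2\Big)^{1/2}.$$

Now use $\alpha\sqrt{|\Gamma|}\le\sqrt L$, the bound (8), and $\omega_a\sigma\le W$. The total error is at most (2). ∎

### B.3 Proof of Theorem 1

We may assume that $B$ exceeds a constant. Then $\eta z_t\ge-1$, because $\hat\ell_t\ge0$ and $\beta_t\le CL^3$.

We have $1/c_a-\theta/2\le\kappa_a\le1/c_a$. A discarded arm has benchmark reward at most $\sqrt B$. So, at an extra cost of $\sqrt B$, it suffices to compete with $\sum_t\kappa_{a^*}\mu_{a^*}^t$ for each arm $a^*$ that is kept. Define

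$$r_t=\sum_ap_t(a)\kappa_a\mu_a^t,\qquad V_t=\sum_{a\text{ shielded}}p_t(a)^2\kappa_a\varepsilon_t(a)^2.$$

Thus $r_t$ is the learner's expected reward in round $t$. Let $\rho_\Gamma=\sum_{a\in\Gamma}p_t(a)\kappa_a$. The sum $\rho_t$ of $\rho_\Gamma$ over the large groups is the probability that round $t$ is shared. The next three bounds hold in good rounds.

**The comparator.** Let $e^*$ be the expert of $a^*$. If $a^*$ is shielded, take the net point nearest to $\sigma_{a^*}$, so that $|\ell_t(e^*)-(1-\mu_{a^*}^t)|\le W/B$. By Lemma 5, or directly when $a^*$ is in no large group,

$$\mathbb E_tz_t(e^*)\le-\kappa_{a^*}\mu_{a^*}^t+\frac WB+\lambda\,p_t(a^*)\kappa_{a^*}\varepsilon_t(a^*)^2.\tag{9}$$

The product $p_t(a^*)\kappa_{a^*}$ is the probability that $a^*$ is pulled. So the last term sums over $t$, in expectation, to at most $\lambda(1+\log B)$.

**The learner.** Negligible arms have total weight at most $2/B$. The other arms outside large groups are estimated without bias.

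For a large group $\Gamma$, let $V_\Gamma$ be its share of $V_t$. By orthogonality and (8),

$$\Big|\sum_{a\in\Gamma}\kappa_a\sum_\sigma p_t(a,\sigma)\big(\ell_t(a,\sigma)-1+\mu_a^t\big)\Big|=\Big|\mathbb E_0^t\Big[(1-Y)\sum_{a\in\Gamma}p_t(a)\kappa_a\Delta_a\Big]\Big|\le C\sqrt{LV_\Gamma}.$$

The bias and the bonus cost at most $2\rho_\Gamma\beta_t$, by Lemma 5. Since $\rho_\Gamma/|\Gamma|\le4p_t(b)\kappa_b$ for every $b\in\Gamma$, this is at most $CL^2\sqrt{V_\Gamma}+CL^3\rho_\Gamma\delta_t$. Summing over at most $CL^2$ groups, with Cauchy–Schwarz, gives

$$\mathbb E_t\langle p_t,z_t\rangle\ge-r_t-\frac2B-CL^3\sqrt{V_t}-CL^3\rho_t\delta_t+\lambda V_t.\tag{10}$$

Moreover, $\mathbb E\sum_t\rho_t\delta_t\le\sum_{m\le B}m^{-1/2}\le2\sqrt B$.

**The second moment.** Consider first $\mathbb E_t\sum_ep_t(e)\kappa_a^2\hat\ell_t(e)^2$, where $a$ is the arm of $e$. A directly estimated arm contributes at most $\kappa_a$. All such arms together contribute at most $n_c+CL^3$.

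In a large group,

$$\mathbb E_t\hat\ell_t(e)^2\le\sum_{b\in\Gamma}\frac{\alpha^2W^2}{p_t(b)\kappa_b}\le\frac{4L^2W^2}{\rho_\Gamma},$$

so the group contributes at most $CL^2$.

The last term of $z_t$ is at most $\lambda$, and its $p_t$-average is $\lambda V_t$. As $z_t$ is a sum of four terms,

$$\eta\,\mathbb E_t\langle p_t,z_t^2\rangle\le C\eta(n_c+L^6)+4\eta\lambda^2V_t=C\eta(n_c+L^6)+\frac\lambda2V_t.\tag{11}$$

**Combining the bounds.** Apply Lemma 3 up to the last good round and take expectations. Rounds that are not good add at most $1$ to the expected regret. By (9)–(11),

$$\mathbb E\sum_t(\kappa_{a^*}\mu_{a^*}^t-r_t)\le\frac{CL}\eta+C\eta B(n_c+L^6)+CL^3\sqrt B+\mathbb E\sum_{t\text{ good}}\Big(CL^3\sqrt{V_t}-\frac\lambda2V_t\Big).$$

Each term of the last sum is at most $C^2L^6/(2\lambda)=4C^2\eta L^6$. The choice of $\eta$ gives the bound of the theorem.

**The budget.** Let $\xi_t$ be the amount spent in round $t$. By the choice of $\kappa_a$, we have $\mathbb E_te^{\theta\xi_t}=1+\theta\le e^\theta$. Ville's inequality shows that $\Xi=\max_{t\ge0}\sum_{s\le t}(\xi_s-1)$ satisfies $\Pr(\Xi\ge x)\le e^{-\theta x}$. Hence $\mathbb E\,\Xi\le\sqrt B$.

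If the budget is first exceeded in round $t$, then $B-t<\Xi$. Stopping there loses at most $\sqrt B+1$ in expectation. ∎

## Appendix C. Proofs of Section 4

We may assume $B\ge2C_4n_sL$, since otherwise the bound is trivial. We choose $C_5$ large, and then $C_4$ large. By the Hoeffding and Bernstein inequalities, Lemma 1(c) and a union bound, the following hold together with probability at least $1-1/B$.

1. Step 1 spends at most $B/2$. Indeed, its mean cost per round is at most $1/4$, and each pull costs at most $n_s$.
2. Step 1 estimates $\bar\mu_a$ within $C\sqrt{n_sL/B}$ for $a_0$ and every exposed arm.
3. For every $i$ used in step 2, at least $B_i/8$ rounds of $I_{i+1}$ are spare.
4. For every such $i$, the observations in $I_i$ estimate $\omega_a$ within $C\sqrt{L/B_i}$. The same holds for $\sigma_a$ when $a$ is free.
5. For every such $i$, we have $|\hat g_{i,a}(\sigma)-g_{i,a}(\sigma)|\le\epsilon_i\|\sigma\|$ for all $\sigma$. This follows from item 4 and concentration for each of the at most $1/q$ values of $\mathbf M^+$. Hence $|\hat h_{i,a}-h_{i,a}|\le\epsilon_i$.
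6. An estimate from $n$ spare pulls satisfies $\|\hat\sigma_{i,a}-\sigma_a\|\le C\sqrt{L/n}$.

**Cost of step 2.** Take at most one shielded arm from each module, and let $d_a$ attain the maximum in (3). The functions $\omega_ad_a$ are orthogonal under the average of $P_0^t$ over $I_i$, and are bounded by $W$. Bessel's inequality gives $\sum_ah_{i,a}^2\le W^2$ over these arms. A module has at most $2k$ arms, so

$$\sum_{a\text{ shielded}}h_{i,a}^2\le2kW^2.$$

An arm that is pulled has $\hat h_{i,a}>2\epsilon_i$, so $h_{i,a}/2\le\hat h_{i,a}\le2h_{i,a}$. The number of pulls after $I_i$ is therefore at most

$$\frac{16kW^2L}{\epsilon_i^2}\le\frac{B_i}{8n_s}.$$

These pulls fit into the spare rounds. Each costs at most $n_s$, so step 2 spends at most $B/8$ in total.

**Error.** We claim that $|g_{i,a}(\hat\sigma_{i,a})-g_{i,a}(\sigma_a)|\le C\epsilon_i$. For a free arm, this follows from item 4.

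For a calibrable arm, $\hat\sigma_{i,a}-\sigma_a\in\mathcal V_a$, so the left side is at most $h_{i,a}\|\hat\sigma_{i,a}-\sigma_a\|$. If $a$ was not pulled, then $h_{i,a}\le3\epsilon_i$. If it was pulled, item 6 bounds the product by $Ch_{i,a}\epsilon_i/\hat h_{i,a}\le2C\epsilon_i$. This proves the claim.

By Lemma 1(a), $g_{i,a}(\sigma_a)$ is the average of $\mu_a^t$ over $I_i$. At most $Cn_sL$ rounds lie in none of the intervals used. With item 5, we get

$$|\hat\mu_a-\bar\mu_a|\le C\sum_i2^{-i}\epsilon_i+\frac{Cn_sL}B\le C\sqrt{\frac{n_sL}B}.$$

All arms are thus estimated to this accuracy, which proves Theorem 2. ∎

## Appendix D. Proofs of Section 5

We code all variables as $\pm1$. The reward is $(1+Y)/2$.

### D.1 Hiding an effect in a hedge

**Lemma 6.** Let $X$ be a node that is not free, in a module without inputs. There are a number $g\ge1/C$ and models on $\mathcal H$, indexed by $\epsilon\in[-1,1]$, with the following properties.

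(a) Every node takes each value with probability at least $1/8$, given its parents and confounders.

(b) The observational law does not depend on $\epsilon$.

(c) Each arm of $X$ has mean reward $g\epsilon$ above that of $a_0$.

(d) Under any arm, the laws at $\epsilon$ and $\epsilon'$ have KL divergence at most $C(\epsilon-\epsilon')^2$.

(e) If $X$ is exposed, then at $\epsilon=0$ the variable $Y$ is a fair coin independent of the module, under every arm.

*Proof.* Let $\mathbf F$ be a hedge for $\mathbf S=\mathbf S_l$, taking $l=0$ if $X$ is exposed. It contains $X$. Otherwise $\mathbf F\subseteq\mathbf A$, and being a single c-component it would equal $\mathbf S$.

**Base model.** For each node of $\mathbf A\setminus\{Y\}$, select one child in $\mathbf A$. For $V\in\mathbf A$, let $m_V$ be the product of the nodes that selected $V$, and let $\chi_V=Vm_V$. Then $\prod_{V\in\mathbf A}\chi_V=Y$. The $\chi_V$ are independent fair signs under the uniform law, since each involves $V$ and only earlier nodes.

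The base mechanisms are $P_V=\frac12(1+\frac12\chi_V)$ for $V\in\mathbf A\setminus\mathbf S$, and $P_V=\frac12$ for all other nodes. The node $X$ has no effect in this model.

**Channels.** Fix a node $V^\circ\in\mathbf S$, with $V^\circ=Y$ if $l=0$, and let $\gamma=2^{-k-3}$. A *channel* consists of

- a bidirected-connected set $\mathbf K\ni V^\circ$;
- $\pm1$-valued functions $f_V$ of the parents of $V$, for $V\in\mathbf K$;
- a coefficient $s\in[-1,1]$.

Place fresh independent fair signs on the edges of a bidirected spanning tree of $\mathbf K$. To the mechanism of each $V\in\mathbf K$, add $\frac\gamma2Vf_V$ times the product of the signs at $V$. At $V^\circ$, multiply this added term by $s$.

Expand the product of all mechanisms and average over the signs. A term survives only if each channel is used by all of its nodes or by none. The node $V^\circ$ can use only one channel. So each channel adds exactly

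$$s\,(\gamma/2)^{|\mathbf K|}\prod_{V\in\mathbf K}Vf_V\prod_{V\notin\mathbf K}P_V\tag{12}$$

to the base law. Under an intervention on $X$, the channels that contain $X$ add nothing.

**Choice of channels.** The first channel has $\mathbf K=\mathbf S$, $f_V=m_V$ and $s=\epsilon\gamma^{|\mathbf F|-|\mathbf S|}$. Expand $P_V$ for $V\in\mathbf F\setminus\mathbf S$. The contribution (12) of this channel is then

$$\epsilon\,(\gamma/2)^{|\mathbf F|}\sum_{\mathbf J\subseteq(\mathbf F\setminus\mathbf S)\cap\mathbf A}2^{-|\mathbf J|}\prod_{V\in\mathbf S\cup\mathbf J}\chi_V\prod_{V\notin\mathbf F}P_V.\tag{13}$$

Each $U\in\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$; fix one and call it $\mathrm{ch}(U)$. For each $\mathbf J$ in (13), add a channel with $\mathbf K=\mathbf F$, coefficient $s=-\epsilon2^{-|\mathbf J|}$ and

$$f_V=m_V^{\mathbf 1\{V\in\mathbf S\cup\mathbf J\}}\prod_{U\in\mathbf F\setminus(\mathbf S\cup\mathbf J):\ \mathrm{ch}(U)=V}U.$$

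Here the first factor is $1$ for $V\notin\mathbf S\cup\mathbf J$. Each such $U$ occurs twice in $\prod_{V\in\mathbf F}Vf_V$, so this product equals $\prod_{V\in\mathbf S\cup\mathbf J}\chi_V$. These channels cancel (13) term by term, which proves (b).

Under $do(X=x)$, only the first channel remains. It changes the mean of $Y$ by

$$\epsilon\gamma^{|\mathbf F|}\;\mathbb E_{\mathrm{unif}}\Big[Y\prod_{V\in\mathbf S}\chi_V\prod_{V\in\mathbf A\setminus\mathbf S}\big(1+\tfrac12\chi_V\big)\Big]=\epsilon\gamma^{|\mathbf F|}2^{-|\mathbf A\setminus\mathbf S|}.$$

This proves (c).

There are at most $2^k+1$ channels, which gives (a). Under any arm, the law is affine in $\epsilon$ and has entries at least $8^{-k-1}$ on its support. Bounding KL divergence by $\chi^2$ divergence gives (d). If $l=0$, then $V^\circ=Y$ has a fair base mechanism and all its added terms vanish at $\epsilon=0$. This gives (e). ∎

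**From the lemma to environments.** Signs on bidirected edges of $\mathcal G$ become stationary confounders. Every other bidirected edge of $\mathcal H$ joins two drifting nodes. The adversary draws its signs in advance, independently for each round, and builds them into the mechanisms. Nodes not otherwise specified are fair coins. By (a), every realization satisfies Assumption 1.

The learner then sees the stationary *averaged model* of Lemma 6. Its expected cumulative regret is at least its regret in that model, by Jensen's inequality.

For Theorem 4, only one module will influence $Y$. The values $\bar\mu_a$ then come from at most three sequences, each of $B$ independent terms in $[0,1]$. So the expected simple regret is at least the regret in the averaged model, minus $3/\sqrt B$.

In both cases, some realization of the signs attains the expected regret. Below we use the chain rule for KL divergence and Pinsker's inequality without further comment.

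### D.2 A baseline bound

Take a directed path from an intervenable node to an output, inside one module. Let each later node on the path copy its predecessor with probability $3/4$. Let $Y$ have conditional mean $\pm\epsilon$ times the output. All other nodes are fair coins, and nothing drifts.

The mean rewards are $\frac12\pm\epsilon x_a$, where $x_{a_0}=0$ and $\max_ax_a\ge2^{-k}$. So the suboptimality gaps of any action in the two models sum to at least $2^{-k}\epsilon$. For $\epsilon=1/(C\sqrt B)$, the two laws of the whole interaction are within total variation $1/2$. Hence the worst-case regrets satisfy

$$R_s(B)\ge\frac1{C\sqrt B},\qquad R_c(B)\ge\frac{\sqrt B}C\quad\text{(the latter with unit costs)}.\tag{14}$$

### D.3 Proof of Theorem 3

Let all mechanisms ignore the inputs of their modules. Deleting the inputs from a local graph does not change which nodes are exposed. Indeed, a directed path that enters an input first passes through an output, which is a parent of $Y$. Likewise, a bidirected path through an input can pass through $Y$ instead.

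Let $J$ be the number of modules with an exposed node, so that $n_c\le1+2kJ$. If $J\le1$, use (14). Otherwise apply Lemma 6 to one exposed node in each of these modules.

In the *null model*, all modules follow their laws at $\epsilon=0$, and $Y$ is an independent fair coin. In *model $j$*, module $j$ and $Y$ follow the law at $\epsilon>0$, and the other modules are unchanged. The two models agree under every arm outside module $j$. Each such arm is suboptimal in model $j$ by at least $\epsilon/C$.

Let $N_j$ be the number of pulls in module $j$. Averaging over $j$,

$$\frac1J\sum_j\mathbb E_jN_j\le\frac BJ+B\sqrt{\frac{C\epsilon^2B}J}.$$

For $\epsilon$ a small constant times $\min\{1,\sqrt{J/B}\}$, this is at most $3B/4$. Some model then has regret at least $\epsilon B/(4C)$. ∎

### D.4 Proof of Theorem 4

Let $c_j$ be the cost of the arms in module $j$.

**The maximum.** Let module $j$ be calibrable or exposed, and use Lemma 6 with parameters $\pm\epsilon$. The gaps of every arm in the two models sum to $g\epsilon$. Only pulls in module $j$ distinguish the models, and there are at most $B/c_j$ of them. Take $\epsilon$ to be a small constant times $\min\{1,\sqrt{c_j/B}\}$. The regret in one of the averaged models is then at least $\min\{1,\sqrt{c_j/B}\}/C$.

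**The sum.** Let $c_\Sigma$ be the sum of $c_j$ over the exposed modules, if there are any. If one of them has $c_j>c_\Sigma/2$, the previous case applies. Otherwise use the models of D.3, and give model $j$ the prior probability $c_j/c_\Sigma$.

Under the null model, $\sum_jc_j\mathbb E N_j\le B$. The prior probability that the learner outputs an arm of the right module is therefore at most

$$\max_j\frac{c_j}{c_\Sigma}+\sqrt{\frac{C\epsilon^2B}{c_\Sigma}}.$$

For $\epsilon$ a small constant times $\min\{1,\sqrt{c_\Sigma/B}\}$, this is at most $3/4$. The regret in some averaged model is then at least $\min\{1,\sqrt{c_\Sigma/B}\}/C$.

These two cases and (14) show that the worst-case regret is at least

$$\frac{\min\{1,\sqrt{n_s/B}\}}{C}-\frac3{\sqrt B}.$$

By (14), the term $3/\sqrt B$ is at most a constant times the worst-case regret. Rearranging proves the theorem. ∎
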